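# On the Optimal Cost of Depth in Compositional Nonconvex-PL Minimax Optimization with Jacobian-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-level compositional minimax optimization, a primal gradient must pass through $K$ inner levels, whereas repeated dual steps need only the outer function. We determine the cost of this depth for smooth nonconvex-PL problems of unrestricted dimension, when deterministic algorithms access the levels through exact values and Jacobian-vector products. Let $\kappa$ be the dual condition number and let $N=\ell\Delta/\epsilon^2$, where $\ell$ is the smoothness constant and $\Delta$ bounds the initial gaps. Suppose that $\kappa$ exceeds an absolute constant and $N\gtrsim\log^2\kappa$. If the PL condition holds on the range of the inner function, the complexity of finding an $\epsilon$-stationary point is $\Theta((\kappa\sqrt K+K\sqrt\kappa)N)$. If it holds at every input of the outer function, then under standard regularity the complexity drops to $\tilde\Theta((\kappa+K\sqrt\kappa)N)$. Our upper bounds count all queries, and our lower bounds count only parallel rounds. We also obtain the optimal trade-off between primal and dual gradient evaluations under the PL condition, and give extensions to noisy oracles.

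## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}F(x,y):=f(G(x),y),\qquad G=g^{(K)}\circ\cdots\circ g^{(1)},\tag{1}$$

where $F$ is smooth, possibly nonconvex in $x$, and satisfies the Polyak-Łojasiewicz (PL) condition in $y$ with condition number $\kappa$.

Zhang and Gao [1] brought the smoothing technique of [2, 3] to the stochastic version of Eq. (1), motivated by deep AUC maximization and multi-instance learning. They obtained the rate $O(\kappa^{3/2}/\epsilon^3)$. Recent single-level lower bounds have the same order under mean-squared smoothness [4, 5]. These results leave open the cost of the depth $K$, which distinguishes Eq. (1) from an ordinary minimax problem.

This cost is unknown even without noise. Write $N=\ell\Delta/\epsilon^2$. Smoothed gradient descent ascent (GDA) traverses every level in each iteration and uses $O(K\kappa N)$ queries. Accelerating the primal problem, with a full dual solve for each gradient, uses $\tilde O((\kappa^{3/2}+K\sqrt\kappa)N)$. The known lower bound is $\Omega(\kappa N)$ [6]. We therefore ask: **Must the cost of the levels multiply the cost of the PL maximization, or can the two be paid separately?**

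The answer depends on whether the PL condition holds at inputs of $f$ that $G$ never produces.

**Table 1:** Complexity divided by $N$, for deterministic algorithms with exact oracles, large $\kappa$, and $N\gtrsim\log^2\kappa$. The second row combines standard methods.

| Result | Complexity | At $K=\sqrt\kappa$ | PL condition |
|---|---|---|---|
| Smoothed GDA [3] | $O(K\kappa)$ | $\kappa^{3/2}$ | On the range of $G$ |
| Acceleration with dual solves | $\tilde O(\kappa^{3/2}+K\sqrt\kappa)$ | $\kappa^{3/2}$ | On the range of $G$ |
| Theorems 4.1 and 6.1(a) | $\Theta(\kappa\sqrt K+K\sqrt\kappa)$ | $\kappa^{5/4}$ | On the range of $G$ |
| Theorems 5.1 and 6.1(b) | $\tilde\Theta(\kappa+K\sqrt\kappa)$ | $\kappa$ | At every input of $f$ |

Our contributions, in the regime of Table 1 and the Jacobian-vector model of Section 3, are as follows.

- Under the PL assumption of [1], we develop a smoothed algorithm that uses $O((\kappa\sqrt K+K\sqrt\kappa)N)$ queries. Its smoothing weight grows with the depth.
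- When $f$ is PL at every input and the usual component regularity holds, we develop a sliding algorithm that uses $\tilde O((\kappa+K\sqrt\kappa)N)$ queries.
- We prove matching lower bounds on parallel rounds, even when all levels are the same nonexpansive linear map. Under any positive amount of independent noise, they extend to randomized algorithms with bounded queries.
- For ordinary nonconvex-PL problems, we show that the numbers $N_x,N_y$ of primal and dual gradient calls must satisfy $N_x\gtrsim\sqrt\kappa N$ and $N_x(N_x+N_y)\gtrsim\kappa^2N^2$. This trade-off is attained.

## 2 Related Work

### 2.1 Compositional Optimization

Multi-level stochastic minimization was studied in [7], and variance reduction gives the rate $O(\epsilon^{-3})$ at fixed depth [8, 9]. Two-level minimax problems were treated in [10, 11], and the multi-level nonconvex-PL problem in [1]. These works do not determine the optimal joint dependence on $K$ and $\kappa$.

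### 2.2 Minimax Optimization and Separate Oracle Costs

Under strong concavity, $\tilde O(\sqrt\kappa N)$ gradients of each kind suffice [12]. Under the PL condition, Pan and Li [6] showed that $\Omega(\kappa N)$ full gradients are necessary, following the minimization lower bound of [13]. Our construction is different and recovers that order at $K=1$.

Gradient sliding [14] separates the costs of two oracles in convex optimization. We show that such a separation fails for general nonconvex-PL problems, and we identify a compositional setting in which it holds.

## 3 Preliminaries

### 3.1 Notations

Let $\Phi(x)=\max_yF(x,y)$. A point is *$\epsilon$-stationary* if $\|\nabla\Phi(x)\|\le\epsilon$.

A *level query* $(k,u,v)$ returns $g^{(k)}(u)$, $Jv$ and $J^\top v$, where $J$ is the Jacobian of $g^{(k)}$ at $u$ (vectors are padded if dimensions differ). An *outer query* returns the value and full gradient of $f$ at any $(u,y)$. A *round* is a collection of simultaneous queries. An algorithm must work in all dimensions, with a query budget that is independent of the dimension.

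The symbols $c,C$ and $O(\cdot)$ denote or hide absolute constants, and $\tilde O(\cdot)$ also hides powers of $\log(2\kappa N)$.

### 3.2 Assumptions

**Assumption 3.1** (Smoothness). All maps are continuously differentiable, and $\nabla F$ is $\ell$-Lipschitz.

**Assumption 3.2** (PL condition). For every $x$, the maximum over $y$ is attained, and $\|\nabla_yF(x,y)\|^2\ge2\mu(\Phi(x)-F(x,y))$ for all $y$.

**Assumption 3.3** (Initialization). The given point satisfies $\Phi(x^0)-\inf\Phi\le\Delta$ and $\Phi(x^0)-F(x^0,y^0)\le\Delta$.

We set $\kappa=\ell/\mu\ge1$ and assume $N=\ell\Delta/\epsilon^2\ge1$. The next assumption is used only where stated.

**Assumption 3.4** (PL at every input).

- The function $f$ is $L_f$-smooth, and $G$ is $C_G$-Lipschitz and $L_G$-smooth. Either $G$ is affine, in which case we set $C_fL_G=0$, or $\|\nabla_1f\|\le C_f$. Moreover, $\ell\ge\max\{1,C_G^2\}L_f+C_fL_G$.
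- For every $u$, the function $f(u,\cdot)$ attains its maximum and satisfies the PL inequality with constant $\mu$.

Unlike [1], we do not assume that $f$ is Lipschitz in $y$. Together with Assumption 3.2, this would make the dual gap bounded. Ekeland's principle would then give points approaching its supremum with vanishing gradient, so $F$ would be constant in $y$.

We use the following consequences of Assumptions 3.1–3.2 [15, 16]. The function $\Phi$ is $\ell$-weakly convex and $2\kappa\ell$-smooth. At every maximizer $y^*$, we have $\nabla\Phi(x)=\nabla_xF(x,y^*)$. The dual gap is at least $\mu/2$ times the squared distance to the maximizers. Hence any point satisfying Assumption 3.3 has

$$\|\nabla_xF(x^0,y^0)\|^2\le12\kappa\ell\Delta.\tag{2}$$

**Definition 3.5.** A pair $(\tilde x,\tilde y)$ is *$\eta$-certified* if $\Phi(\tilde x)-F(\tilde x,\tilde y)\le\eta$ and

$$\Phi(x)\ge\Phi(\tilde x)-41\eta-3\ell\|x-\tilde x\|^2\quad\text{for all }x.$$

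Both algorithms produce certified pairs. As in [1, 3], a translation phase then yields a stationary point of $\Phi$ (Lemma A.3).

### 3.3 Challenges

**For the algorithms, the difficulty is the lag of the dual variable.** Saving primal gradients requires momentum, and momentum accumulates the errors of an unfinished maximization [17]. A proximal term in $y$ need not preserve the PL condition, so the usual convex remedies are unavailable.

**For the lower bound, a single chain of hidden coordinates is insufficient.** One algorithm needs only $O(\sqrt\kappa N)$ primal gradients, and another needs only $O(\kappa N)$ dual gradients. A chain with one compulsory route therefore gives at most an additive bound. Our instance offers two routes across every link and makes both expensive.

## 4 Algorithm 1: Inertial Smoothed GDA

### 4.1 Algorithmic Design

We take $\tau$ dual steps per primal step and raise the smoothing weight to order $\tau\ell$. Extrapolating the smoothing center recovers a factor $\sqrt\tau$ of the resulting slowdown. The design draws on accelerated proximal methods [18] and restarted momentum [19, 20]. Hats denote computed gradients, which may be inexact.

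> **Algorithm 1.** Given an integer $1\le\tau\le\kappa$ and $\eta>0$, set $\omega=64\tau\ell$, $T=\lceil\sqrt\tau\rceil$ and $\delta=\eta/(4T)$.
>
> **Solve$(z,y)$.** Set $x=z$ and repeat the following *sweep*.
> 1. Set $\hat r=\hat\nabla_xF(x,y)+\omega(x-z)$ and $x^+=x-\hat r/\omega$.
> 2. From $y_{(0)}=y$, set $\hat q_i=\hat\nabla_yF(x^+,y_{(i)})$ and $y_{(i+1)}=y_{(i)}+\hat q_i/\ell$ for $0\le i<\tau$.
> 3. If $P:=\|\hat r\|^2/\omega+\sum_i\|\hat q_i\|^2/\ell\le\tau\delta/(4\kappa)$, return $(x^+,y)$. Otherwise set $(x,y)=(x^+,y_{(\tau)})$.
>
> **Main loop.** Set $(x_0,y_0)=\mathrm{Solve}(x^0,y^0)$ and repeat the following *stage*.
> 1. Set $v_0=0$. For $t=1,\dots,T$, compute
> $$z_t=x_{t-1}+v_{t-1},\quad (x_t,y_t)=\mathrm{Solve}(z_t,y_{t-1}),\quad p_t=\omega(z_t-x_t),\quad v_t=x_t-x_{t-1}.$$
> 2. Let $E_t=\frac\omega2\|v_t\|^2+\frac1{2\omega}\sum_{i=1}^t\|p_i\|^2$ and $E=E_{t^*}=\max_tE_t$.
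> 3. If $E\le\eta$, return $(x_1,y_1)$. Otherwise start the next stage from $(x_{t^*},y_{t^*})$.

### 4.2 Theoretical Analysis

**Theorem 4.1.** *Under Assumptions 3.1–3.3, put $\bar N=N+\log^2(2\kappa)$. For every integer $1\le\tau\le\kappa$, Algorithm 1 with translation finds an $\epsilon$-stationary point using*

$$N_x=O(\kappa\bar N/\sqrt\tau),\qquad N_y=O(\kappa\sqrt\tau\,\bar N)$$

*primal and dual gradients. Each gradient may have an arbitrary error of norm at most $c\epsilon/\kappa^2$. With exact oracles and $\tau=\min\{K,\lfloor\kappa\rfloor\}$, the total number of queries for Eq. (1) is*

$$O\big((\kappa\sqrt K+K\sqrt\kappa)\bar N\big).\tag{3}$$

**Corollary 4.2.** *Suppose in addition that the levels are Lipschitz and smooth, $f$ is smooth, and $\nabla_1f$ is bounded. Suppose that the oracles are unbiased with bounded variance for $\|v\|\le1$. With a dimension-independent mini-batch size, an $\epsilon$-stationary point is found with probability at least $0.9$ within the number of rounds in Eq. (3).*

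**Proof Sketch.** A stage either decreases $\Phi$ by $E/2$ or certifies its first iterate. The initial errors of all its calls to Solve are paid for by the energies of that stage and the preceding one. This amortization avoids a logarithmic loss. Appendix A gives the details.

## 5 Algorithm 2: Conjugate Sliding

### 5.1 Algorithmic Design

Under Assumption 3.4, rescale $f$ and its first argument so that $\ell=1$, $f$ is $1$-smooth, and $G$ is $1$-Lipschitz. To cover the translation phase, we allow an added term $\varrho(x)$, equal to either $0$ or $4\|x-\tilde x\|^2$. We include this term in $F$ and $\Phi$.

Following the prox-linear method [21], fix an anchor $z$ and let $A$ be the Jacobian of $G$ there. Define

$$\phi(u,y)=f(G(z)+u,y)+\|u\|^2,\qquad \bar\phi(u)=\max_y\phi(u,y),\qquad R(h)=\|h\|^2+\varrho(z+h).$$

The convex model $P(h)=\bar\phi(Ah)+R(h)$ satisfies

$$\Phi(z+h)+\tfrac12\|h\|^2\le P(h)\le\Phi(z+h)+\tfrac52\|h\|^2,\tag{4}$$

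because linearizing $G$ changes the objective by at most $\|h\|^2/2$.

We conjugate in $u$ and minimize

$$J(p,y)=H(p,y)+Q(p),\qquad H(p,y)=\max_u\{\langle p,u\rangle-\phi(u,y)\},\qquad Q(p)=R^*(-A^\top p).$$

Only $Q$ requires further level queries. Since $p$ and $y$ now minimize the same function, a lagging $y$ dissipates energy. We hold the expensive force fixed while both variables move, in the spirit of sliding [14] and of passivity methods for delayed control [22].

> **Algorithm 2 (one epoch).** Given $(p_0,y_0)$ and a gap bound $\Gamma$, set $T=\lceil\sqrt\kappa\rceil$, $S=8T$ and $v_0=0$. For $t=1,\dots,T$:
> 1. Set $a_t=v_{t-1}-\nabla Q(p_{t-1}+v_{t-1})$.
> 2. Starting at $(p_{t-1},y_{t-1})$, perform $S$ updates
> $$(\hat g_i,\hat q_i)=\hat\nabla H(p,y)-(a_t,0),\qquad (p,y)\leftarrow(p-\hat g_i/S,\ y-\hat q_i/3).$$
> 3. Call the result $(p_t,y_t)$. Set $v_t=p_t-p_{t-1}$, $X_t=\frac1S\sum_i\|\hat g_i\|^2$ and $Y_t=\sum_i\|\hat q_i\|^2$.
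>
> Let $E_t=\frac12X_t+\frac1{12}\sum_{j\le t}Y_j$ and $E=E_{t^*}=\max_tE_t$. Return $(p_{t^*},y_{t^*})$ if $E>\Gamma/100$, and $(p_T,y_T)$ otherwise.

### 5.2 Theoretical Analysis

**Theorem 5.1.** *Under Assumptions 3.1–3.4 and with exact oracles, the prox-linear method with Algorithm 2 and translation finds an $\epsilon$-stationary point using $\tilde O(K\sqrt\kappa N)$ level queries and $\tilde O(\kappa N)$ outer queries.*

**Proof Sketch.** The dual gap does not appear as an error in the energy inequality for $J$. It enters only an averaged lower bound, where the PL condition lets the dissipated energy pay for it. Each epoch therefore reduces the gap bound by a constant factor. Appendix B gives the details.

## 6 Lower Bounds

**Theorem 6.1.** *There are absolute constants $c,\kappa_0,N_0>0$ such that the following holds for $K\ge1$, $\kappa\ge\kappa_0$ and $N\ge N_0$. To find an $\epsilon$-stationary point with exact oracles, every deterministic algorithm needs, in the worst case:*

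- **(a)** *$c(\kappa\sqrt K+K\sqrt\kappa)N$ rounds under Assumptions 3.1–3.3;*
- **(b)** *$c(\kappa+K\sqrt\kappa)N$ rounds under Assumptions 3.1–3.4.*

*In both cases, $f$ can be taken $\ell$-smooth and all levels equal to one linear map of norm at most one.*

*For every $\sigma>0$, the same bounds hold for randomized algorithms with success probability at least $1/2$, if the oracle adds independent Gaussian noise of total variance at most $\sigma^2$ to each answer. Here the queried vectors and the output must have norms bounded independently of the dimension.*

The instance in part (a) satisfies the first item of Assumption 3.4. Thus the gap between the two complexities is caused by the PL condition off the range of $G$ alone.

**Corollary 6.2.** *Let $\kappa\ge\kappa_0$ and $N\ge N_0$. Suppose that a deterministic algorithm finds an $\epsilon$-stationary point for every $F$ satisfying Assumptions 3.1–3.3, using at most $N_x$ exact calls to $(F,\nabla_xF)$ and $N_y$ to $(F,\nabla_yF)$. Then*

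$$N_x\ge c\sqrt\kappa N,\qquad N_x(N_x+N_y)\ge c\kappa^2N^2.$$

**Remark 6.3.** For $N\ge\log^2(2\kappa)$, Theorem 4.1 attains this entire curve. The optimal total count $O(\kappa N)$ forces $\Omega(\kappa N)$ primal gradients. The optimal primal count $O(\sqrt\kappa N)$ forces $\Omega(\kappa^{3/2}N)$ gradients in total.

**Proof Sketch.** For $K\lesssim\kappa$, we build a chain of about $\kappa N/\sqrt K$ links. Each link opens either when a primal coordinate crosses all $K$ levels or when $K$ dual coordinates have been discovered in order. The primal route allows the PL condition to hold with condition number $\kappa$, although the dual routes have total length about $\kappa\sqrt K N$. We use the zero-chain framework of [23], with levels acting like the communication paths of [24]. Appendix C gives the details.

## 7 Conclusion

For deterministic algorithms with exact Jacobian-vector oracles, we determined the joint cost of depth and dual conditioning in Eq. (1), in the regime of Table 1. The bounds match up to constants when the PL condition holds on the range of $G$, and up to logarithms when it holds at every input. Our results for noisy oracles concern rounds and do not improve the sample complexity of [1]. Access to full Jacobian matrices, or to specially structured levels, may permit lower costs.

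## A Appendix: Inertial Smoothed GDA

Auxiliary notation is local to each appendix.

### A.1 Useful Lemmas

Call $(x,y,p)$ *accurate* if $\Phi(x)-F(x,y)+\|\nabla_xF(x,y)-p\|^2/(2\ell)\le\delta$. Smoothness and Young's inequality then give, for every $x'$,

$$\Phi(x')\ge F(x',y)\ge\Phi(x)+\langle p,x'-x\rangle-\ell\|x'-x\|^2-\delta.\tag{5}$$

For a center $z$, define

$$F_z=F+\tfrac\omega2\|x-z\|^2,\qquad W_z=F_z-\tfrac2\omega\|\nabla_xF_z\|^2,\qquad D_z=\min_{x'}\max_{y'}F_z(x',y')-W_z.$$

Since $F_z$ is $\omega/2$-strongly convex in $x$, we have $W_z(x,y)\le\min_{x'}F_z(x',y)$. Hence $D_z\ge0$.

In Lemmas A.1–A.2, gradient errors have norm at most $\zeta$, where $\zeta^2\le\mu\delta/200$.

**Lemma A.1.** *Solve$(z,y)$ returns $(x,y')$ such that $(x,y',\omega(z-x))$ is accurate. It uses at most $1+\frac{80\kappa}\tau\log(1+D_z(z,y)/\delta)$ sweeps.*

*Proof.* In one sweep, put $R=\|\hat r\|^2/\omega$, $\Gamma=\sum_i\|\hat q_i\|^2/\ell$ and $\nu=\tau\zeta^2/\ell$. Then $P=R+\Gamma$, and $\nu$ is at most $1/50$ of the stopping threshold.

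Each dual step changes $F$ by an amount between $(\|\hat q_i\|^2/4-\zeta^2)/\ell$ and $(2\|\hat q_i\|^2+\zeta^2)/\ell$. At the index with the smallest $\|\hat q_i\|$, the PL condition bounds the dual gap by $\frac\kappa\tau(\Gamma+\nu)$. Since $\tau\le\kappa$, it follows that

$$\Phi(x^+)-F(x^+,y)\le\tfrac{3\kappa}\tau(\Gamma+\nu).\tag{6}$$

Write $r=\nabla_xF_z(x,y)=\hat r+e$. Then

$$\tfrac14\|\hat r\|^2-\zeta^2\le2\|r\|^2-\langle r,\hat r\rangle=\|\hat r\|^2+3\langle\hat r,e\rangle+2\|e\|^2\le2\|\hat r\|^2+5\zeta^2.$$

Convexity and $2\omega$-smoothness in $x$ give

$$R/4-\nu\le F_z(x^+,y)-W_z(x,y)\le3R+\nu.\tag{7}$$

Moreover, $\|\nabla_xF_z(x^+,y)\|\le\zeta+\ell\|\hat r\|/\omega$ and $\|y_{(\tau)}-y\|^2\le\tau\Gamma/\ell$. Therefore

$$\tfrac2\omega\|\nabla_xF_z(x^+,y_{(\tau)})\|^2\le\tfrac6\omega\left(\zeta^2+\tfrac{\ell^2}\omega R+\tau\ell\Gamma\right)\le\tfrac{P+\nu}{10}.$$

A nonfinal sweep thus increases $W_z$ by at least $P/4-2\nu-(P+\nu)/10\ge P/10$. By Eqs. (6)–(7), it also satisfies $D_z(x,y)\le\frac\kappa\tau(3P+4\nu)\le4\kappa P/\tau$, and $\delta<4\kappa P/\tau$. Hence $D_z+\delta$ contracts by the factor $1-\tau/(80\kappa)$, which proves the sweep count.

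In the final sweep, the quantity defining accuracy is at most $\frac{3\kappa}\tau(\Gamma+\nu)+\nu+R\le\delta$. ∎

**Lemma A.2.** *Algorithm 1 returns an $\eta$-certified pair after $O\big(\frac\kappa{\sqrt\tau}(\Delta/\eta+\log2\kappa)\big)$ sweeps.*

*Proof.* Write $\Phi_t=\Phi(x_t)$, and let $p_0$ be the vector of the accurate triple that starts the stage. Since $v_t=v_{t-1}-p_t/\omega$ and $T\le\min\{\tau,2\sqrt\tau\}$,

$$E_t=-\sum_{i=1}^t\langle p_i,v_i\rangle,\quad \|v_t\|^2\le\frac{2E}\omega,\quad \ell\sum_{t=1}^T\|v_t\|^2\le\frac E{32},\quad \sum_{t=1}^T\frac{\|p_t\|^2}\omega\le2E.$$

**Descent.** Apply Eq. (5) at $x_i$ with $x'=x_{i-1}$ and sum:

$$\Phi_t\le\Phi_0-E_t+E/32+\eta/4.\tag{8}$$

Every nonfinal stage therefore decreases $\Phi$ by at least $E/2$. For the initial call to Solve, Eq. (5) with $x'=x^0$ gives $\Phi_0+\|p_0\|^2/(2\omega)\le\Phi(x^0)+\delta$. There are consequently $O(1+\Delta/\eta)$ stages, and their energies $E$ sum to $O(\Delta+\eta)$.

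**Certificate.** In the final stage, apply Eq. (5) at $x_{i-1}$ with $x'=x_i$. Since

$$\sum_{i=2}^t\langle p_{i-1},v_i\rangle=-E_{t-1}-\frac1\omega\sum_{i=2}^t\langle p_{i-1},p_i\rangle\ge-3\eta,$$

we obtain $\Phi_t\ge\Phi_1-4\eta$. Put $b_t=x_t-x_1$, so that $\ell\|b_t\|^2\le\eta/8$. Summation by parts gives

$$-\sum_{t=1}^T\langle p_t,b_t\rangle=\omega\langle v_T,b_T\rangle-\omega\sum_{t<T}\langle v_t,v_{t+1}\rangle\ge-4T\eta.$$

The average of $p_1,\dots,p_T$ is $\bar p=-\omega v_T/T$, and $\|\bar p\|^2\le128\ell\eta$. Averaging Eq. (5) now yields

$$\Phi(x_1+h)\ge\Phi_1-9\eta+\langle\bar p,h\rangle-2\ell\|h\|^2\ge\Phi_1-41\eta-3\ell\|h\|^2.$$

**Cost.** Accuracy implies $\|\nabla_xF(z_t,y_{t-1})\|\le\|p_{t-1}\|+\sqrt{2\ell\delta}+\ell\|v_{t-1}\|$. Together with Eq. (5), this gives

$$D_{z_t}(z_t,y_{t-1})\le\Phi_t-\Phi_{t-1}+\frac{\|p_t\|^2}{2\omega}-\langle p_{t-1},v_{t-1}\rangle+2\ell\|v_{t-1}\|^2+2\delta+\frac{6\|p_{t-1}\|^2}\omega.$$

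By Eq. (8), the sum over a stage is at most $15E+\eta+6\|p_0\|^2/\omega$. The last term is at most $12$ times the preceding stage's energy, or $12(\Delta+\delta)$ in the first stage. The sum over all stages is thus $O(\Delta+\eta)$.

Lemma A.1 and $\log(1+s)\le s$ bound the number of sweeps in the stages by

$$O\left(T(1+\Delta/\eta)+\frac{\kappa(\Delta+\eta)}{\tau\delta}\right)=O\left(\frac\kappa{\sqrt\tau}(1+\Delta/\eta)\right).$$

Finally, Eq. (2) gives $D_{x^0}(x^0,y^0)\le2\kappa\Delta$, so the initial call also fits the stated bound. ∎

**Lemma A.3** (Translation). *An $\epsilon$-stationary point can be obtained from one certified pair for $F$, computed with $\Delta/\eta=O(N)$, and $O(\log2\kappa)$ certified pairs for the $9\ell$-smooth function $\hat F=F+4\ell\|x-\tilde x\|^2$. Each of the latter runs has initial gaps $O(\eta)$ for its own tolerance $\eta$. All tolerances are at least $c\epsilon^2/(\ell\kappa^2)$.*

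*Proof.* Let $(\tilde x,\tilde y)$ be $\eta_0$-certified, with $\eta_0=\epsilon^2/(11000\ell)$. The function $\hat\Phi=\max_y\hat F$ is $7\ell$-strongly convex, and

$$\hat\Phi(x)\ge\hat\Phi(\tilde x)-41\eta_0+\ell\|x-\tilde x\|^2.$$

Its initial gap is therefore at most $41\eta_0$, and its minimizer $\hat x$ satisfies $\|\nabla\Phi(\hat x)\|=8\ell\|\hat x-\tilde x\|\le\epsilon/2$.

Successively compute certified pairs for $\hat F$ with $\eta_i=2^{-i}\eta_0$, starting each run from the previous output. Let $\gamma$ be the primal gap of the $i$-th output $x$. Test its certificate at $x+(\hat x-x)/16$. Convexity and $\|x-\hat x\|^2\le2\gamma/(7\ell)$ give $\gamma/16\le41\eta_i+\gamma/32$. Hence $\gamma\le1312\eta_i$.

At $i=\lceil2\log_2(2\kappa)\rceil$, we obtain $\|\nabla\Phi(x)-\nabla\Phi(\hat x)\|\le39\kappa\sqrt{\ell\eta_i}\le\epsilon/2$. ∎

### A.2 Proof of Theorem 4.1 and Corollary 4.2

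Lemmas A.2–A.3 give $O(\kappa\bar N/\sqrt\tau)$ sweeps. Every run has $\mu\delta\ge c\epsilon^2/\kappa^{7/2}$, so the stated gradient errors are admissible.

A sweep uses one primal gradient and $\tau$ dual gradients at a common $x^+$. It therefore needs two forward passes, one backward pass and $\tau+1$ outer queries. Multiplying the sweep count by $3K+\tau+1$ proves Eq. (3).

For the corollary, replace each query by an average of independent copies in one round, normalizing the vectors in Jacobian products. Stop if the budget in Eq. (3) is exceeded. If every averaged answer has error at most $\zeta'\le1$, induction through the forward and backward passes bounds each gradient error by $B\zeta'$. Here $B$ depends only on $K$ and the regularity constants. Chebyshev's inequality and a union bound give a dimension-independent batch size for which $B\zeta'\le c\epsilon/\kappa^2$ throughout, with probability at least $0.9$. ∎

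## B Appendix: Conjugate Sliding

### B.1 Useful Lemmas

Let $\psi=\bar\phi^*$. Let $p^*$ minimize $\psi+Q$, and let $J^*$ be the minimum value. By Fenchel duality, $J^*=-\min P$ and $h(p^*)$ minimizes $P$, where $h(p)=\nabla R^*(-A^\top p)$. The function $Q$ is convex and $1$-smooth, and $\nabla Q(p)=-Ah(p)$ costs $O(K)$ level queries.

**Lemma B.1.** *The function $H$ is $3$-smooth, and*

$$J(p,y)-J^*\ge\frac{\|p-p^*\|^2}{8\kappa},\qquad H(p,y)\le\psi(p^*)+\langle\nabla_pH,p-p^*\rangle+\frac\kappa2\|\nabla_yH\|^2.\tag{9}$$

*Proof.* The function $\phi$ is $1$-strongly convex in $u$. The maximizer $u(p,y)$ defining $H$ therefore satisfies $\|u(p,y)-u(p',y')\|\le\|p-p'\|+\|y-y'\|$. Smoothness follows from $\nabla H=(u,-\nabla_yf)$.

Since $\bar\phi$ is convex and $4\kappa$-smooth, $\psi$ is $1/(4\kappa)$-strongly convex. Together with $H\ge\psi$, this proves the first inequality.

For the second, use $\psi(p^*)\ge\langle p^*,u\rangle-\bar\phi(u)$ at $u=u(p,y)$, and apply the PL condition at $G(z)+u$. This input need not lie in the range of $G$. ∎

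**Lemma B.2.** *Suppose that $J(p_0,y_0)-J^*\le\Gamma$ and that $\nabla H$ is computed with error at most $\zeta$, where $\zeta^2\le c\Gamma/\kappa$. Then Algorithm 2 returns a point with $J-J^*\le(1-1/400)\Gamma$.*

*Proof.* Within step $t$, denote the iterates by $(p^i,y^i)$ and put $\lambda_i=H(p^i,y^i)-\langle a_t,p^i\rangle$. Smoothness and Young's inequality give

$$\lambda_{i+1}\le\lambda_i-\frac1S\left(1-\frac2S\right)\|\hat g_i\|^2-\frac1{12}\|\hat q_i\|^2+\zeta^2.\tag{10}$$

Convexity and smoothness of $Q$ give, for every $p$,

$$Q(p_t)\le Q(p)+\langle v_{t-1}-a_t,p_t-p\rangle+\tfrac12\|v_t-v_{t-1}\|^2.\tag{11}$$

Write $J_t=J(p_t,y_t)$ and $X_0=0$. Sum Eq. (10), add Eq. (11) at $p=p_{t-1}$, and use $\|v_t\|^2\le X_t$:

$$J_t+\tfrac12X_t\le J_{t-1}+\tfrac12X_{t-1}+\tfrac2SX_t-\tfrac1{12}Y_t+S\zeta^2.\tag{12}$$

Since $\frac2S\sum_tX_t\le E/2$, we obtain

$$J_{t^*}\le J_0-E/2+TS\zeta^2.\tag{13}$$

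This proves the claim when $E>\Gamma/100$.

Now suppose that $E\le\Gamma/100$. By Eq. (9), every iterate $p^i$ is within distance $B=T(\sqrt{8\Gamma}+\sqrt{2E})\le3T\sqrt\Gamma$ of $p^*$. Average the second inequality in Eq. (9) over step $t$, using

$$\lambda_S\le\lambda_i+S\zeta^2,\qquad \frac1S\sum_i\hat g_i=-v_t,\qquad \|p^i-p_t\|\le\sqrt{X_t}.$$

Adding Eq. (11) at $p=p^*$ yields

$$J_t-J^*\le\langle v_{t-1}-v_t,p_t-p^*\rangle+6E+\frac\kappa SY_t+\zeta B+(\kappa+S)\zeta^2.$$

The inner products sum to

$$\sum_{t<T}\langle v_t,v_{t+1}\rangle-\langle v_T,p_T-p^*\rangle\le2TE+B\sqrt{2E}.$$

Also, $\sum_tY_t\le12E$, and Eq. (12) gives $J_T\le J_t+3E/2+TS\zeta^2$ for every $t$. Averaging over $t$ shows that

$$J_T-J^*\le13E+4\sqrt{E\Gamma}+O(\zeta\sqrt{\kappa\Gamma}+\kappa\zeta^2)\le0.6\Gamma$$

when $c$ is small enough. ∎

### B.2 Proof of Theorem 5.1

By Lemma A.3, it suffices to compute $\eta$-certified pairs. We may assume $\eta\le\Delta$. Put $\mathcal L=\log(2\kappa\Delta/\eta)$.

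**Solving one model.** At an anchor $(z,y)$ satisfying Assumption 3.3, initialize $p=\nabla_1f(G(z),y)$. Then $u(p,y)=0$, and Eq. (2) gives

$$J(p,y)-J^*\le\Phi(z)-F(z,y)+\tfrac14\|\nabla_xF(z,y)\|^2=O(\kappa\Delta).$$

Run $O(\mathcal L)$ epochs, multiplying $\Gamma$ by $1-1/400$ each time, until $\Gamma\le c\eta/\kappa^2$. The map $h(\cdot)$ is $1$-Lipschitz and $P$ is $O(\kappa)$-smooth. Thus Eq. (9) gives $P(h)-\min P\le\eta/4$ for $h=h(p)$.

By Eq. (13), each epoch has $E=O(\Gamma)$ and moves $(p,y)$ by $O(\sqrt{\kappa\Gamma})$. Hence $\|u(p,y)\|=O(\kappa\sqrt\Delta)$ throughout. The problem defining $u(p,y)$ has condition number at most $3$, so $O(\mathcal L)$ gradient steps compute $\nabla H$ to the required accuracy. One model therefore costs $O(K\sqrt\kappa\,\mathcal L)$ level queries and $O(\kappa\mathcal L^2)$ outer queries.

**Updating the anchor.** If $\|h\|^2>\eta$, Eq. (4) gives $\Phi(z+h)\le\Phi(z)-\|h\|^2/4$, and we continue from $z+h$. This happens at most $4\Delta/\eta$ times. Otherwise we return $z+h$, because for every $x$,

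$$\Phi(x)\ge\Phi(z+h)-\eta/4-\tfrac52\|x-z\|^2\ge\Phi(z+h)-16\eta-3\|x-z-h\|^2.$$

In either case $\|h\|^2=O(\Delta)$, so the old anchor's dual point has gap $O(\kappa\Delta)$ at $z+h$. One forward pass and $O(\kappa\mathcal L)$ ascent steps reduce this gap to $\eta$. This restores Assumption 3.3 or completes the certificate. Summing over the runs in Lemma A.3 proves the theorem. ∎

## C Appendix: Lower Bounds

### C.1 The Hard Instance

For scalars $a,v$ and $r\in\mathbb R$ or $\mathbb R^2$, define a *lock*

$$\Lambda(a,v,r)=av\chi^2,\qquad \chi=\left(1-\frac{32^2v^2+16\|r\|^2}{a^2}\right)_+,$$

with $\Lambda=\chi=0$ when $a=0$. The lock is *active* if $\chi>0$. In that case $|v|<|a|/32$ and $\|r\|<|a|/4$. Since $\partial_v\Lambda(a,0,0)=a$, subtracting the lock cancels a force $a$ on $v$ while $v$ and the signal $r$ are zero.

Define $\Upsilon$ by $\Upsilon(1)=0$ and $\Upsilon'(t)=\operatorname{sign}(t-1)\operatorname{dist}(t,\{0,1\})$. It is nonnegative, $1$-smooth, and at most $1/4$ on $[0,1]$.

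Fix an integer $\tau\ge1$ and $\theta\in(0,1]$. Set $m=\sqrt\tau/\theta$ and $M=\lceil m\rceil$, and let $n\ge8M$ be even. For $u,u'\in\mathbb R^n$, put

$$s_1=1,\qquad s_{j+1}=(1-\theta)s_j+\theta u'_j.$$

The dual variable has blocks $y_j=(w_j,v_{j,1},\dots,v_{j,\tau})$. With $a_j=w_j/\tau$, define

$$\begin{aligned}f_0(u,u',y)={}&\sum_{j=1}^n\Big[\Upsilon(u_j)+(s_j-u_j)w_j-\frac\tau2a_j^2-\frac12\sum_{l=1}^\tau(v_{j,l}-a_j)^2\Big]\\&-\sum_{j=1}^n\sum_{l=2}^\tau\Lambda(a_j,v_{j,l},v_{j,l-1})-\sum_{j=2}^n\Lambda\big(s_j,w_j,(u'_{j-1},v_{j-1,\tau})\big).\end{aligned}\tag{14}$$

We call the two families *internal locks* and *entry locks*. Let $F_0(x,y)=f_0(x,x,y)$, and start at $x^0_j=(1-j/M)_+$ and $y^0=0$.

The levels act on a space with coordinates $x_j,u_{j,k},u'_{j,k}$, where $1\le k\le K$. Each level is the linear map that sends the corresponding basis vectors as follows:

$$x_j\mapsto(u_{j,1}+u'_{j,1})/\sqrt2,\qquad u_{j,k}\mapsto u_{j,k+1},\qquad u'_{j,k}\mapsto u'_{j,k+1}.$$

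Layer $K$ is sent to zero. This map has norm one. The outer function is $f_0(\sqrt2u_{\cdot,K},\sqrt2u'_{\cdot,K},y)$, so the composition equals $F_0$.

### C.2 Useful Lemmas

**Lemma C.1.** *The outer function and $F_0$ are $L_0$-smooth for an absolute constant $L_0$. An inactive lock has zero value and gradient. An active lock satisfies*

$$|\Lambda|\le a^2/32,\qquad |\partial_v\Lambda|\le|a|,\qquad |\partial_a\Lambda|,\ \|\nabla_r\Lambda\|\le|a|/16.$$

*Proof.* For an active lock, put $\alpha=32v/a$ and $\beta=4r/a$, so that $\alpha^2+\|\beta\|^2=1-\chi$. The bounds follow from

$$\partial_v\Lambda=a(\chi^2-4\chi\alpha^2),\qquad \partial_a\Lambda=v(\chi^2+4\chi(1-\chi)),\qquad \nabla_r\Lambda=-\tfrac a2\chi\alpha\beta.$$

The lock is homogeneous of degree two, with a locally Lipschitz gradient away from the origin. Its gradient is therefore globally Lipschitz.

The map $u'\mapsto s$ is $1$-Lipschitz. Each $a_j=w_j/\tau$ occurs in $O(\tau)$ terms of Eq. (14), and every other argument occurs in $O(1)$ terms. The affine map listing all arguments is thus $O(1)$-Lipschitz, which proves smoothness. ∎

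**Lemma C.2.** *The function $F_0$ satisfies Assumption 3.2 with constant $\theta/(C_1\tau)$, where $C_1$ is absolute. With $d_j=s_j-x_j$, its primal function is*

$$\Phi_0(x)=\sum_{j=1}^n\left[\Upsilon(x_j)+\tfrac\tau2d_j^2\right].\tag{15}$$

*If $\theta=1$, the PL condition holds for $f_0(u,u',\cdot)$ at every $(u,u')$.*

*Proof.* Define $\Phi_0$ by Eq. (15), and put $\rho_j=d_j-a_j$ and $e_{j,l}=v_{j,l}-a_j$. Then

$$\Phi_0-F_0=\sum_j\Big[\tfrac\tau2\rho_j^2+\tfrac12\sum_le_{j,l}^2\Big]+\sum_{\text{locks}}\Lambda.\tag{16}$$

Let $\gamma_j=\|\nabla_{y_j}F_0\|$. Set $A_j=|a_j|$ if block $j$ has an active internal lock, and $A_j=0$ otherwise. Set $S_j=|s_j|$ if its entry lock is active, and $S_j=0$ otherwise. In particular, $S_1=S_{n+1}=0$.

Without the locks, the derivatives in $v_{j,l}$ and $w_j$ would be $-e_{j,l}$ and $\rho_j+\frac1\tau\sum_le_{j,l}$.

Suppose that $l$ is the first active internal lock in block $j$. Then $|e_{j,l-1}|\ge3|a_j|/4$, and only lock $l$ alters the derivative in $v_{j,l-1}$. It does so by at most $|a_j|/16$. Thus $A_j\le2\gamma_j$ always. Lemma C.1 now gives

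$$\max_l|e_{j,l}|\le4\gamma_j+S_{j+1}/16,\qquad |\rho_j|\le6\gamma_j+S_j+S_{j+1}/16.\tag{17}$$

Suppose next that entry lock $j+1$ is active, so that $|x_j|,|v_{j,\tau}|<S_{j+1}/4$. There are two cases.

- If $S_j=0$, use $s_{j+1}=x_j+(1-\theta)(\rho_j+v_{j,\tau}-e_{j,\tau})$. By Eq. (17), $S_{j+1}\le10\gamma_j+\frac58S_{j+1}$, so $S_{j+1}\le27\gamma_j$.
- If $S_j>0$, the recursion for $s$ gives $S_{j+1}\le(1-\theta)S_j+\theta S_{j+1}/4$, so $S_{j+1}\le(1-\theta/2)S_j$.

In every case, $S_{j+1}^2\le(1-\theta/2)S_j^2+729\gamma_j^2$. Hence $\sum_jS_j^2\le1458\theta^{-1}\sum_j\gamma_j^2$. Substituting into Eq. (16) gives

$$\Phi_0-F_0\le C\tau\sum_j(\gamma_j^2+S_j^2)\le\frac{C_1\tau}{2\theta}\|\nabla_yF_0\|^2.$$

The locks have total absolute value at most $\sum_j(\tau a_j^2+s_j^2)/32$. Thus $F_0(x,y)\to-\infty$ as $\|y\|\to\infty$, and a maximizer exists. At a maximizer every $\gamma_j$ vanishes, and so do all $A_j,S_j,\rho_j,e_{j,l}$. This proves $\max_yF_0=\Phi_0$.

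If $\theta=1$, then $s_j=u'_{j-1}$ and no entry lock is ever active. The same argument applies with $d_j=s_j-u_j$, without requiring $u=u'$. ∎

**Lemma C.3.** *Both initial gaps are at most $n$. If $x_j=0$ for all $j>n/2$, then $\|\nabla\Phi_0(x)\|\ge\sqrt m/544$.*

*Proof.* We have $d_1=1-x_1$ and $d_{j+1}=(1-\theta)d_j+x_j-x_{j+1}$. At $x^0$, Young's convolution inequality gives $\|d\|\le1/(\theta\sqrt M)$. The dual gap is therefore at most $m/2$, and the primal gap is at most $m/2+n/4$.

For the gradient bound, put $\xi_j=s_j-1$ and $\pi_j=\Upsilon'(x_j)$. Since $s_{n+1}=(1-\theta)^{n/2}s_{n/2+1}$ and $(1-\theta)^{n/2}<1/3$, there is a first index $J\le n+1$ with $|\xi_J|\ge1/2$. Because $|\pi_j|=\operatorname{dist}(x_j,\{0,1\})$,

$$|\xi_j|\le|\pi_j|+|d_j|+\mathbf 1_{j\ge J}.\tag{18}$$

Define

$$\lambda_j=\left(1+\frac1{256m}\right)^{-(j-J)_+},\qquad \|b\|_\lambda^2=\sum_{j=1}^n\lambda_{j+1}b_j^2,\qquad E=\tau\|d\|_\lambda^2+\|\pi\|_\lambda^2.$$

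From $\xi_{j+1}=\xi_j-\theta d_j$ and Eq. (18),

$$\tfrac14\le\xi_J^2\le\theta\sum_{j<J}(2|d_j\pi_j|+3d_j^2)\le4E/m.$$

Thus $E\ge m/16$. Since $\sum_{j\ge J}\lambda_{j+1}\le256m$, Eq. (18) also gives $\|\xi\|_\lambda\le\sqrt{2E}+16\sqrt m\le66\sqrt E$.

Put $\beta_j=(\lambda_j-\lambda_{j+1})/\theta$, so that $0\le\beta_j\le\lambda_{j+1}/(256\sqrt\tau)$. Consider the direction

$$\dot x_j=\lambda_{j+1}(x_j-1)-(1-\theta)\beta_j\xi_j.$$

The recursion for $s$ shows that it induces $\dot s_j=\lambda_j\xi_j$ and $\dot d_j=\lambda_{j+1}d_j+\beta_j\xi_j$. Using $\pi_j(x_j-1)\ge\pi_j^2$, we obtain

$$\langle\nabla\Phi_0,\dot x\rangle=\sum_j(\tau d_j\dot d_j+\pi_j\dot x_j)\ge E-\tfrac1{256}\|\xi\|_\lambda\sqrt{2E}\ge E/2.$$

Finally, $x_j-1=\xi_j-d_j$ gives $\|\dot x\|\le68\sqrt E$. Hence $\|\nabla\Phi_0\|\ge\sqrt E/136\ge\sqrt m/544$. ∎

We assign a *rank* to each coordinate:

| Coordinate | $w_j$ | $v_{j,l}$ | $u_{j,k}$ | $x_j$ and $u'_{j,k}$ |
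|---|---|---|---|---|
| Rank | $jK$ | $jK+l$ | $(j+1)K-k$ | $(j+1)K$ |

**Lemma C.4.** *Suppose that $\tau=K$ or $\theta=1$, and let $t\ge K$. If a level or outer query is supported on ranks at most $t$, its answer is supported on ranks at most $t+1$. The same holds for $\nabla_yF_0$, while $\nabla_xF_0$ is supported on ranks at most $t+K$.*

*Proof.* The level map and its transpose connect ranks differing by at most one. For the outer function, we check each type of coordinate.

- If $jK>t$, then $y_j$, $u_{j,K}$ and $u'_{j-1,K}$ vanish. The derivative in $u_{j,K}$ is zero because $\Upsilon'(0)=0$. If $\tau=K$, then $v_{j-1,\tau}=0$, and the entry lock cancels the force $s_j$ on $w_j$. If $\theta=1$, that force is zero.
- If $(j+1)K>t$, every term involving $u'_{j,K}$ contains a vanishing factor $w_i$ with $i>j$.
- If $jK+l>t+1$, then $v_{j,l}$ and its predecessor vanish. For $l=1$, this means $a_j=0$. For $l\ge2$, the internal lock cancels the force $a_j$. Any other lock involving $v_{j,l}$ is even in it and contributes zero.

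For $F_0$, apply these observations at $u=u'=x$. They also show that $\partial_{x_j}F_0=0$ whenever $jK>t$. ∎

### C.3 Proof of Theorem 6.1

**Parameters for part (a).** Let $\kappa_0=C_1L_0$, enlarging the constants so that it is at least one. If $K\le\kappa/\kappa_0$, choose $\tau=K$ and $\theta=\kappa_0K/\kappa$. Otherwise choose $\theta=1$ and $\tau=\lfloor\kappa/\kappa_0\rfloor$. In both cases,

$$Km\ge c(\kappa\sqrt K+K\sqrt\kappa).$$

Dilate all variables by $b=1088L_0\epsilon/(\ell\sqrt m)$ and multiply the objective by $\ell b^2/L_0$. The instance is then $\ell$-smooth and $\mu$-PL, and the gradient bound in Lemma C.3 becomes $2\epsilon$. Both initial gaps are at most $C\epsilon^2n/(\ell m)$. For $N\ge N_0$, we can therefore choose an even $n\ge8M$ with $n=\Theta(mN)$ so that Assumption 3.3 holds.

**Deterministic algorithms.** Embed the primal and dual spaces in $\mathbb R^D$ using matrices $U,V$ with orthonormal columns. Replace each level $g$ by $UgU^\top$, and replace the outer function by

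$$f(U^\top u,V^\top y)-\tfrac\ell2\big(\|y\|^2-\|V^\top y\|^2\big).$$

All assumptions and primal gradient norms are preserved.

Initially fix the columns of rank at most $MK$, which determine the starting point. After seeing the queries of round $t$, choose the columns of rank $MK+t$ orthogonal to all vectors queried so far and to all earlier columns. This is possible for large $D$. By Lemma C.4, the answers depend only on the columns already chosen.

If the algorithm stops within $nK/4$ rounds, choose the remaining columns in the same way and orthogonal to its output. The output then has $x_j=0$ for $j>n/2$, so its primal gradient has norm at least $2\epsilon$. This proves part (a).

**Part (b).** The choice $\theta=1$, $\tau=\lfloor\kappa/\kappa_0\rfloor$ is valid for every $K$ and satisfies Assumption 3.4 by Lemma C.2. It gives $\Omega(K\sqrt\kappa N)$ rounds.

Alternatively, take the scaled function $F_0$ built for $K=1$ as the outer function, and use identity levels before embedding. This instance also satisfies Assumption 3.4. By Lemma C.4, every query raises the rank by at most one, which gives $\Omega(\kappa N)$ rounds. The larger of the two bounds proves part (b).

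**Randomized algorithms with noise.** We use a truncated likelihood-ratio argument in the spirit of [25]. Draw $U,V$ uniformly, and add independent $\mathcal N(0,\sigma^2/(3D))$ noise to each coordinate of each answer. Suppose that the algorithm uses $R\le nK/4$ rounds, and treat its output as a query in round $R+1$.

Let $Z_t$ be $D$ times the sum of squared inner products between the round-$t$ vectors and the columns of rank at least $MK+t$. In a reference experiment, the oracle replaces these inner products by zero when computing its answer. By Lemma C.4, the round-$t$ vectors then depend on $U,V$ only through columns of smaller rank. The remaining columns are uniform in the orthogonal complement. Hence $\mathbb E_{\rm ref}Z_t\le B_1$ for large $D$, with $B_1$ independent of $D$.

The queries are bounded, so the true and reference mean answers differ in squared norm by at most a dimension-independent multiple of $Z_t/D$. The Gaussian likelihood ratio of round $t$ therefore has conditional second moment at most $e^{B_2Z_t}$, with $B_2$ independent of $D$. Cauchy-Schwarz gives

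$$\Pr(Z_i\le b_i\text{ for }i<t,\ Z_t>b_t)\le\exp\Big(\frac{B_2}2\sum_{i<t}b_i\Big)\sqrt{B_1/b_t}.$$

Choose $b_1,\dots,b_{R+1}$ recursively, independently of $D$, so that these probabilities sum to at most $0.1$. With probability at least $0.9$, the output is within $\sqrt{b_{R+1}/D}$ of a point whose primal gradient has norm at least $2\epsilon$. For large $D$, smoothness of $\Phi$ shows that the output is not $\epsilon$-stationary. Averaging gives a fixed pair $U,V$ with the same failure probability. ∎

### C.4 Proof of Corollary 6.2

For any integer $K\ge1$, apply the deterministic argument directly to the corresponding $F_0$. By Lemma C.4, a primal call raises the rank by at most $K$, and a dual call raises it by at most one. Therefore

$$KN_x+N_y\ge c(\kappa\sqrt K+K\sqrt\kappa)N\qquad\text{for every }K\ge1.$$

Dividing by $K$ and letting $K\to\infty$ gives $N_x\ge c\sqrt\kappa N$.

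Now take $K=\lceil(N_x+N_y)/N_x\rceil$. Then $2KN_x\ge c\kappa\sqrt K N$ and $KN_x\le2(N_x+N_y)$. Combining these inequalities gives $N_x(N_x+N_y)\ge c^2\kappa^2N^2/8$. ∎
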